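\documentclass{article}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}

\title{Data-Dependent Feature Hashing for PCA\\ without Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature hashing is a cheap first step for Principal Component Analysis (PCA), but a random hash function needs order $k^2$ buckets to keep the top $k$ components of arbitrary data. We study the best hash function for the data. Given $N$ data matrices over the same features, our deterministic polynomial time algorithm finds one ordinary hash function, with one bucket and one sign per feature and no weights, that preserves all their rank-$k$ reconstruction errors within a factor $1\pm\epsilon$. It uses $O(r/\epsilon^2+r\sqrt N/\epsilon)$ buckets, where $r=k+\log N$, and assumes nothing about the data. We prove a matching lower bound when $N\le e^k$ and $\epsilon$ lies between a constant multiple of $\sqrt{\log k/k}$ and a small constant. For a single subspace at much higher accuracy, the number of buckets needed grows only logarithmically in $1/\epsilon$.
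\end{abstract}

\section{Introduction}

PCA summarizes a matrix $X\in\R^{n\times p}$, with $n$ examples and $p$ features, by its top $k$ singular vectors. Karampatziakis and Mineiro~\cite{km} observed that a learning task usually needs only the map from an example to its principal components. They proposed to compute this map from $XH$, where $H\in\R^{p\times d}$ is a \emph{hashing matrix}~\cite{weinberger}: feature $i$ has a bucket $h(i)$ and a sign $\xi(i)$, and $H_{ij}=\xi(i)1_{h(i)=j}$. Applying $H$ takes one addition per nonzero entry, and the rest of the map takes $dk$ numbers instead of $pk$.

With a random $H$, the number of buckets cannot be close to $k$. If $k$ features each carry a principal component, a single collision among them loses a component. For $k=300$, avoiding this with probability $1/2$ takes more than $60{,}000$ buckets. The guarantee in~\cite{km} excludes such data by assuming that no example, and no difference of two examples, is concentrated on a few features. Their algorithm keeps $d$ large and follows the hash with a Gaussian randomized SVD~\cite{hmt}. They ask whether both kinds of randomness are necessary, or whether one could reduce to $O(k)$ dimensions at once.

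The collision argument concerns random hash functions. It leaves open whether the form of $H$ is itself a limitation. That form is rigid, since no feature can be dropped, rescaled or sent to a second bucket. We show that every data matrix has a hash function with $O(k/\epsilon^2)$ buckets that preserves its rank-$k$ reconstruction errors within $1\pm\epsilon$. This is the order achieved by a dense Gaussian projection. A deterministic greedy algorithm finds the hash function, so neither kind of randomness is needed once $H$ may depend on the data.

A hash function is usually shared among several tasks or data sets. For $N\le e^k$ data matrices, the same algorithm finds a common hash function with
\begin{equation}\label{eq:law}
d=O\left(\frac{k}{\epsilon^2}+\frac{k\sqrt N}{\epsilon}\right)
\end{equation}
buckets. The first term is the Gaussian dimension. The second is the \emph{square root} of the $O(Nk^2/\epsilon^2)$ buckets that the usual analysis requires of a random hash function. We prove that both terms are necessary for $C\sqrt{\log k/k}\le\epsilon\le c$. Here and below, $c$ and $C$ are positive absolute constants, which may change between occurrences.

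These results describe what the hashed representation can achieve. Finding $H$ requires access to the data and is not a faster way to compute one PCA. We have not optimized the constants, and we report no experiments.

\subsection{Relation to Prior Work}

A random hashing matrix embeds a $k$-dimensional subspace with $O(k^2/\epsilon^2)$ buckets~\cite{cw,mm,nn}, and oblivious maps with one nonzero per feature cannot do better~\cite{liliu}. Oblivious maps reach $O(k/\epsilon^2)$ dimensions by sending each feature to $O(\log k/\epsilon)$ buckets~\cite{heidary}. If vectors need only be kept from shrinking, $O(\sqrt{\log k})$ buckets per feature suffice at dimension $O(k)$~\cite{beretta}. With one bucket per feature, better bounds are known for incoherent subspaces~\cite{bdn}. Work on learned sketches fits the weights~\cite{ivy} or the positions~\cite{positions} of a hashing matrix to training matrices. The improvements proved there use structure in the data, such as a spiked model or few heavy features.

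The closest worst-case results select and reweight features. Batson, Spielman and Srivastava~\cite{bss} embed a subspace using $O(k/\epsilon^2)$ weighted coordinates, and this extends to PCA~\cite{cemmp} and to bounded stable rank~\cite{cnw}. The Kadison--Singer theorem~\cite{mss2} reduces the weights to multiplicities and a common scale~\cite{fy}. None of these maps is a hashing matrix. Selection also cannot reach~\eqref{eq:law}, because $N$ subspaces with disjoint supports require $Nk$ selected features.

We borrow the idea of a moving barrier from~\cite{bss}, but our steps merge buckets and never choose a weight. Replacing two items by a signed sum goes back to Karmarkar and Karp~\cite{kk}. The passage from ridge approximation to reconstruction error is known~\cite{cemmp,musco}. Theorem~\ref{thm:few} applies the interlacing method of~\cite{mss2,mss3}, and the upper bound in Theorem~\ref{thm:opt}(b) uses Beck's pigeonhole argument for partial colorings~\cite{beck}.

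\section{The Algorithm}

Let $Z_1,\dots,Z_N$ be matrices with $p$ columns and $\|Z_s\|_F^2\le r$. For PCA they will be rescaled versions of the data. We want the hashed Gram matrices to stay close to the original ones, so we write
\[
S_s=Z_sZ_s^\top,\qquad A_s=Z_sHH^\top Z_s^\top,\qquad E_s=A_s-S_s .
\]
We start from $H=I$, with every feature in its own bucket. A \emph{merge} replaces two columns $h_a,h_b$ of $H$ by the single column $h_a+\xi h_b$, where $\xi=\pm1$. The result is again a hashing matrix. If $y_a=Z_sh_a$ and $y_b=Z_sh_b$, the merge adds $\xi(y_ay_b^\top+y_by_a^\top)$ to $E_s$.

To choose merges we keep $2N$ \emph{tests}, one for each $s$ and each $\sigma=\pm1$. Each test has an integer level $j_{s,\sigma}\ge0$. With $\theta=6/\epsilon$, define
\begin{equation}\label{eq:pot}
M_{s,\sigma}=I+\frac{j_{s,\sigma}}{6r}A_s-\sigma\theta E_s,
\qquad
\Psi=\sum_{s,\sigma}\frac{2^{j_{s,\sigma}}}{\det M_{s,\sigma}} .
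\end{equation}
The errors are small as long as these matrices are positive definite and the levels are $O(r)$. Algorithm~\ref{alg} raises a level when the buckets press too hard on a test, and otherwise makes the cheapest merge.

\begin{algorithm}[t]
\caption{Hashing by greedy merging}\label{alg}
\begin{algorithmic}[1]
\Function{GreedyHash}{$Z_1,\dots,Z_N,r,\epsilon,d$}
\State $H\gets I_p$, and $j_{s,\sigma}\gets0$ for every test
\While{$H$ has more than $d$ columns}
  \While{$\tr(M_{s,\sigma}^{-1}A_s)>6r$ for some test $(s,\sigma)$}
    \State $j_{s,\sigma}\gets j_{s,\sigma}+1$
  \EndWhile
  \State Among merges that keep every $M_{s,\sigma}\succ0$, make one that minimizes $\Psi$
\EndWhile
\State \Return $H$ \Comment{Padded with empty buckets if $p<d$}
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Suppose that $m$ buckets remain, so there are about $m^2$ candidate pairs. Each test rules out only $O(r^2/\epsilon^2)$ of them. Most pairs therefore survive all tests while $m$ exceeds a constant multiple of $r\sqrt N/\epsilon$. For a surviving pair, averaging over the sign cancels the first order change in $\Psi$. A typical such pair increases $\log\Psi$ by $O(r^2/(\epsilon^2m^2))$. The sum over $m>d$ is $O(r)$ once $d\ge Cr/\epsilon^2$. These two requirements give the two terms below. All proofs are in the appendix.

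\begin{thm}[Gram Approximation]\label{thm:main}
Let $0<\epsilon\le1$ and $r\ge\max\{\log(2N),\max_s\|Z_s\|_F^2\}$. If
$d\ge C(r/\epsilon^2+r\sqrt N/\epsilon)$,
then Algorithm~\ref{alg} uses polynomially many arithmetic operations and returns a hashing matrix such that, for every $s$,
\[
-\epsilon(S_s+I)\preceq E_s\preceq\epsilon(S_s+I)
\qquad\text{and}\qquad |\tr E_s|\le\epsilon r .
\]
\end{thm}

The bound on $d$ involves neither the number of features nor the number of rows. To apply it to PCA, let $\cost_X(P)=\|(I-P)X\|_F^2$ for a rank-$k$ orthogonal projector $P$ on $\R^n$. Its minimum is $\tau(X)=\sum_{i>k}\sigma_i^2$, where the $\sigma_i$ are the singular values of $X$. It is attained by the span of the top $k$ left singular vectors, which are the whitened principal components.

\begin{thm}[PCA Approximation]\label{thm:pca}
Let $0<\epsilon\le1/3$, and let all data matrices have $p$ columns and more than $k$ rows. Given their SVDs, the following hashing matrices can be found deterministically in polynomially many arithmetic operations.

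(a) For $X_1,\dots,X_N$, let $r=k+\log N$ and $d\ge C(r/\epsilon^2+r\sqrt N/\epsilon)$. There is one $H$ such that, for every $s$ and every rank-$k$ orthogonal projector $P$,
\begin{equation}\label{eq:pcp}
|\cost_{X_sH}(P)-\cost_{X_s}(P)|\le\epsilon\cost_{X_s}(P).
\end{equation}
In particular, the top $k$ components of $X_sH$ have cost at most $(1+3\epsilon)\tau(X_s)$ on $X_s$.

(b) For one matrix $X$ with relative gap $\gamma=1-\sigma_{k+1}^2/\sigma_k^2>0$, let $d\ge C(k+\tau(X)/\sigma_k^2)/(\gamma\epsilon)^2$. There is an $H$ such that the canonical angles $\Phi$ between the top-$k$ left singular subspaces of $X$ and $XH$ satisfy $\|\sin\Phi\|_2\le\epsilon$.
\end{thm}

Part (b) is a subspace guarantee of the kind given in~\cite{km}, with no flatness assumption. Part (a) does not need a gap either.

If some randomness is allowed, the table of $p$ hash values can be avoided. A random hash function with $O(Nk^2/\epsilon^2)$ buckets and $4$-wise independence satisfies~\eqref{eq:pcp} for all $s$ with probability $0.9$~\cite{cemmp}. Apply Theorem~\ref{thm:pca}(a) to its output. The composition is a hashing matrix that satisfies~\eqref{eq:pcp} with $3\epsilon$. It is described by a short seed and a table with $O(Nk^2/\epsilon^2)$ entries.

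If we only ask that no direction be lost, the best hash function matches a Gaussian projection even in the constant, all the way down to $d=k$.

\begin{thm}[Few Buckets]\label{thm:few}
For every $k$-dimensional subspace $\mathcal V\subseteq\R^p$ and every $d\ge k$, there is a hashing matrix with $d$ buckets such that
\[
\|H^\top v\|\ge\frac{\sqrt{d+1}-\sqrt k}{\sqrt d}\,\|v\|\qquad\text{for all }v\in\mathcal V .
\]
\end{thm}

The limiting value for a Gaussian projection is $1-\sqrt{k/d}$. For $k=300$, a suitable hash function with $1200$ buckets keeps at least half the length of every vector in $\mathcal V$. Theorem~\ref{thm:few} is an existence statement.

\section{Lower Bounds}

The \emph{distortion} of $H$ on a subspace $\mathcal V$ is the least $\epsilon$ such that $\big|\|H^\top v\|^2-\|v\|^2\big|\le\epsilon\|v\|^2$ for all $v\in\mathcal V$. The following bounds hold even though $H$ is chosen after seeing the data.

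\begin{thm}[Hard Instances]\label{thm:lower}
Let $k\ge2$.

(a) Let $C\sqrt{\log k/k}\le\epsilon\le c$ and $d\le ck/\epsilon^2$. Fix any measurable rule that maps $(H,XH)$ to a rank-$k$ orthogonal projector. There is a matrix $X$ with $2k$ rows such that, for every hashing matrix $H$ with $d$ buckets, the returned projector has cost more than $(1+\epsilon)\tau(X)$.

(b) Let $C\log k/k\le\epsilon\le c$ and $N\ge1$. For some $p\ge ck\sqrt N/\epsilon$ there are $N$ subspaces of $\R^p$ of dimension $k$ such that every hashing matrix with fewer than $p$ buckets has distortion more than $\epsilon$ on one of them.
\end{thm}

Part (a) covers PCA of the hashed data as well as any other way of decoding it. In part (b), not even one collision is possible. Let $D(k,N,\epsilon)$ be the least $d$ such that any $N$ subspaces of dimension $k$, in any $\R^p$, admit a common hashing matrix with $d$ buckets and distortion at most $\epsilon$.

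\begin{thm}[Optimal Number of Buckets]\label{thm:opt}
Let $k\ge C$.

(a) If $N\le e^k$ and $C\sqrt{\log k/k}\le\epsilon\le c$, then
\[
D(k,N,\epsilon)=\Theta\left(\frac{k}{\epsilon^2}+\frac{k\sqrt N}{\epsilon}\right).
\]
The same order is necessary and sufficient for~\eqref{eq:pcp} in the worst case.

(b) For all $0<\epsilon\le1/2$, $D(k,1,\epsilon)\le Ck^2\log(k/\epsilon)$. For $\epsilon\le k^{-2}$,
\[
D(k,1,\epsilon)\ge\frac{c\,k^2\log(1/\epsilon)}{\log\big(k\log(1/\epsilon)\big)} .
\]
\end{thm}

Part (b) shows that the range of $\epsilon$ in part (a) is necessary for $N=1$, up to logarithmic factors. Beyond about $k^2$ buckets, the distortion of the best hash function decreases exponentially. The upper bound in (b) is also an existence statement.

\section{Conclusion}

The quadratic number of buckets needed to hash for PCA comes from choosing the hash function at random. A greedy, data-dependent choice reaches the Gaussian dimension with no weights, and sharing it among $N$ data sets adds a term of order $\sqrt N$. Both terms are optimal in the range of Theorem~\ref{thm:opt}(a). We leave open the sharp two-sided constant, the exact order when $k<\log N$, and the logarithmic gap at high accuracy.

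\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $B=81\theta^2r^2$, and take $C$ large enough that
\begin{equation}\label{eq:d}
d\ge12B/r\qquad\text{and}\qquad d^2\ge64NB .
\end{equation}
We drop subscripts when a single test is meant. With $\kappa=\sigma\theta-j/(6r)$, definition~\eqref{eq:pot} becomes
\begin{equation}\label{eq:M}
M=I+\frac{j}{6r}S-\kappa E .
\end{equation}
If $j\le16r+1$, then $j/(6r)\le3\le\theta/2$, since $r\ge\log2$. In that case
\begin{equation}\label{eq:kappa}
\theta/2\le\sigma\kappa\le3\theta/2 .
\end{equation}

\begin{lem}\label{lem:levels}
Suppose that $\Psi\le e^{2r}$ and that every test has $M\succ0$ and $j\le16r+1$. Then every test has $|\tr E|\le4r/\theta$ and $j\le16r$.
\end{lem}
\begin{proof}
By~\eqref{eq:M}, $\log\det M\le\tr(M-I)\le j/6-\kappa\tr E$. Since $\log2-1/6>1/2$,
\[
2r\ge\log\frac{2^j}{\det M}\ge\frac j2+\kappa\tr E .
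\]
For each $s$, use the test whose sign $\sigma$ agrees with that of $\tr E_s$. By~\eqref{eq:kappa} it gives $\theta|\tr E_s|\le4r$. For either sign we then have $j/2\le2r+(3\theta/2)|\tr E_s|\le8r$.
\end{proof}

We show that the algorithm maintains the following invariant, where $m\ge d$ is the current number of buckets:
\begin{equation}\label{eq:inv}
M\succ0\ \text{ and }\ j\le16r\ \text{ for every test},\qquad
\Psi\le2N\exp(12B/m).
\end{equation}
By~\eqref{eq:d} and $r\ge\log(2N)$, the last condition implies $\Psi\le e^{2r}$. Initially every $M$ equals $I$ and $\Psi=2N$. (If $p\le d$, there is nothing to prove.)

\paragraph{Raising a level.} This replaces $M$ by $M+A/(6r)\succ0$. The determinant is multiplied by at least $1+\tr(M^{-1}A)/(6r)>2$, so $\Psi$ decreases. The new level is at most $16r+1$, and hence at most $16r$ by Lemma~\ref{lem:levels}. Thus~\eqref{eq:inv} persists and the inner loop terminates.

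\paragraph{Merging.} Now $m>d$, and every test has $\tr(M^{-1}A)\le6r$. For a given test and buckets $a\ne b$, define
\[
g_a=|\kappa|\,y_a^\top M^{-1}y_a,\qquad x=g_ag_b,\qquad z=\kappa\,y_a^\top M^{-1}y_b .
\]
By Cauchy--Schwarz, $z^2\le x$. Since $A=\sum_ay_ay_a^\top$, we have $\sum_ag_a\le9\theta r$. The sum of $x$ over all ordered pairs is therefore at most $B$.

Call a pair \emph{admissible} if $x\le1/16$ for every test. At most $2N\cdot16B\le m(m-1)/2$ ordered pairs are not admissible. So, for each test, the average of $x$ over the admissible pairs is at most $2B/(m(m-1))$.

Merging an admissible pair with sign $\xi$ gives $M'=M-\xi\kappa(y_ay_b^\top+y_by_a^\top)$. The nonzero eigenvalues of $M^{-1/2}(M-M')M^{-1/2}$ are $\xi z\pm\sqrt x$, which lie in $[-1/2,1/2]$. Hence $M'\succ0$, and
\[
\frac{\det M'}{\det M}=(1-\xi z)^2-x=u-2\xi z,\qquad u=1+z^2-x\in[15/16,1].
\]
Averaging over the sign,
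\[
\E_\xi\frac{\det M}{\det M'}=\frac1{u-4z^2/u}\le\frac1{1-64x/15}\le1+6x .
\]
Now average over the admissible pairs and sum over the tests. Some admissible merge multiplies $\Psi$ by at most
\[
1+\frac{12B}{m(m-1)}\le\exp\Big(\frac{12B}{m-1}-\frac{12B}{m}\Big).
\]
The algorithm's merge is at least as good, so~\eqref{eq:inv} holds with $m-1$ buckets.

\paragraph{The output.} Lemma~\ref{lem:levels} gives $|\tr E|\le4r/\theta\le\epsilon r$. We also have $j/(6r)\le8/3$, so $\sigma\kappa\ge\theta-8/3\ge10/(3\epsilon)$. From $M\succ0$ and~\eqref{eq:M},
\[
\sigma E\preceq\frac{3\epsilon}{10}\Big(I+\frac83S\Big)\preceq\epsilon(I+S)
\]
for both signs $\sigma$. There are at most $p$ merges, each with $O(p^2)$ candidates. Each level is raised at most $16r$ times, and $r<p$ whenever a merge occurs. The number of operations is therefore polynomial. \qed

\subsection{Proof of Theorem~\ref{thm:pca}}

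Let $X=U\Sigma V^\top$ be a thin SVD with positive singular values. Put $K=XX^\top$ and $F=XHH^\top X^\top-K$. For $\lambda\ge0$, the matrix $Z_\lambda=(\Sigma^2+\lambda I)^{-1/2}\Sigma V^\top$ has $Z_\lambda Z_\lambda^\top\preceq I$. If the conclusion of Theorem~\ref{thm:main} holds for $Z_\lambda$ with accuracy $\delta$, conjugating by $U(\Sigma^2+\lambda I)^{1/2}$ gives
\begin{equation}\label{eq:ridge}
-2\delta(K+\lambda I)\preceq F\preceq2\delta(K+\lambda I).
\end{equation}

(a) For each data matrix, write $\tau=\tau(X)$, set $\lambda=\tau/k$, and let $Q$ project onto its top $k$ left singular vectors. Then $\|Z_\lambda\|_F^2\le2k$. Put $r'=2k+\log(4N)$. Apply Theorem~\ref{thm:main} with parameter $r'$ and accuracy $\delta=\epsilon/9$ to the matrices $Z_\lambda$ and $\sqrt{r'/\tau}\,(I-Q)X$ of all the data sets. The second matrix is omitted if $\tau=0$. We obtain~\eqref{eq:ridge} and $|\tr((I-Q)F)|\le\delta\tau$.

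Given $P$, let $\Pi$ project onto the sum of the ranges of $P$ and $Q$. Then $\Pi-P$ and $\Pi-Q$ are orthogonal projectors of rank at most $k$, and
\[
I-P=(\Pi-P)-(\Pi-Q)+(I-Q).
\]
We have $\tr((\Pi-P)K)\le\cost_X(P)$ and $\tr((\Pi-Q)K)\le\tau\le\cost_X(P)$. Therefore
\[
|\tr((I-P)F)|\le2\delta(\cost_X(P)+k\lambda)+2\delta(\tau+k\lambda)+\delta\tau\le9\delta\cost_X(P).
\]
This is~\eqref{eq:pcp}. The last claim follows from $(1+\epsilon)/(1-\epsilon)\le1+3\epsilon$.

(b) Take $\lambda=\sigma_k^2$, so that $\|Z_\lambda\|_F^2\le k+\tau/\sigma_k^2$, and take $\delta=\gamma\epsilon/32$. By~\eqref{eq:ridge},
\[
\|(K+F+\lambda I)^{-1}-(K+\lambda I)^{-1}\|_2\le4\delta/\lambda .
\]
The two subspaces belong to the $k$ smallest eigenvalues of these inverses. For $(K+\lambda I)^{-1}$, the gap to the next eigenvalue is at least $\gamma/(4\lambda)$. The Davis--Kahan theorem~\cite{dk} bounds $\|\sin\Phi\|_2$ by twice the perturbation divided by the gap, which is at most $32\delta/\gamma=\epsilon$. \qed

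\subsection{Proof of Theorem~\ref{thm:few}}

For positive semidefinite $k\times k$ matrices $B_1,\dots,B_d$, the mixed characteristic polynomial is
\[
\mu[B_1,\dots,B_d](x)=\prod_b(1-\partial_{z_b})\det\Big(xI+\sum_bz_bB_b\Big)\Big|_{z=0}.
\]
We use three facts from~\cite{mss2,mss3}. First, $\mu$ is monic, real-rooted and affine in each argument. Second, if $B_b=y_by_b^\top$ for all $b$, it is the characteristic polynomial of $\sum_by_by_b^\top$. Third, suppose that all convex combinations of finitely many monic polynomials of equal degree are real-rooted. Then for each such combination, one of the polynomials has a smallest root at least as large as that of the combination.

Let $u_1,\dots,u_p\in\R^k$ be the rows of an orthonormal basis matrix of $\mathcal V$. We assign features one at a time. Let $y_b$ be the current signed sum in bucket $b$, and let $R$ be the sum of $u_iu_i^\top$ over the unassigned features. We track
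\[
q=\mu[\,y_1y_1^\top+R/d,\ \dots,\ y_dy_d^\top+R/d\,].
\]
Let $u$ be the next feature, $R'=R-uu^\top$ and $B_b=y_by_b^\top+R'/d$. Since $\det(M+tuu^\top)$ is affine in $t$, every probability vector $\pi$ satisfies
\[
\mu[B_1+\pi_1uu^\top,\dots,B_d+\pi_duu^\top]=\sum_b\pi_b\,\mu[B_1,\dots,B_b+uu^\top,\dots,B_d].
\]
The left side is real-rooted, and it equals $q$ for uniform $\pi$. So some bucket $b$ does not decrease the smallest root. Next, $B_b+uu^\top$ is the average over $\xi=\pm1$ of $(y_b+\xi u)(y_b+\xi u)^\top+R'/d$. By the first and third facts, some sign does not decrease the smallest root either.

At the end, $q$ is the characteristic polynomial of the hashed Gram matrix. At the start, $q=(1-\partial_x/d)^dx^k$, a multiple of the Laguerre polynomial $L_k^{(d-k)}(dx)$. The zeros of $L_k^{(\alpha)}$ exceed $(\sqrt{k+\alpha+1}-\sqrt k)^2$~\cite{kras}, which proves the theorem. \qed

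\subsection{Proof of Theorem~\ref{thm:lower}}

We use a standard bound~\cite{ds}. For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b\pm(\sqrt a+t)$, except with probability $2e^{-t^2/2}$. The assumptions on $\epsilon$ force $k$ to be large.

\paragraph{Part (a).} Let $W$ be a Haar random $k\times k$ orthogonal matrix, and put
\[
J=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},\qquad \eta=8\epsilon\le\tfrac12,\qquad p=\lceil C_1k/\epsilon^2\rceil .
\]
Given $W$, draw the $p$ columns of $X$ independently from $\mathcal N(0,I+\eta J)$. For a large constant $C_1$, the event
\[
\mathcal G=\{\|XX^\top/p-I-\eta J\|_2\le\epsilon\}
\]
has probability at least $1/2$. On $\mathcal G$, every rank-$k$ projector $P$ has $\cost_X(P)/p$ within $k\epsilon$ of $k-\eta\tr(PJ)$. Thus $\tau(X)/p\le k(1-7\epsilon)$, whereas $\tr(PJ)\le k/2$ implies $\cost_X(P)/p\ge k(1-5\epsilon)$. So on $\mathcal G$, a projector with cost at most $(1+\epsilon)\tau(X)$ must have $\tr(PJ)>k/2$.

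Fix $H$, and let $P$ be the output of the rule. First consider the null model $\eta=0$, in which $P$ is independent of $W$. Write a standard Gaussian $k\times k$ matrix in polar form, $\Gamma=W(\Gamma^\top\Gamma)^{1/2}$. Then $\E[\Gamma\mid W]=\alpha W$, where $\alpha$ is the mean singular value of $\Gamma$. H\"older's inequality and the moments $\E\|\Gamma\|_F^2=k^2$ and $\E\tr(\Gamma^\top\Gamma)^2\le3k^3$ give $\alpha^2\ge k/3$. By Jensen's inequality, for every fixed matrix $T$,
\[
\E e^{\langle W,T\rangle}\le\E e^{\langle\Gamma,T\rangle/\alpha}\le e^{3\|T\|_F^2/(2k)} .
\]
The upper right block $P_{12}$ of $P$ satisfies $\tr(PJ)=2\langle W,P_{12}\rangle$ and $\|P_{12}\|_F^2\le k/2$. By Chernoff's bound, the null probability of $\tr(PJ)>k/2$ is at most $e^{-k^2/48}$.

Given $W$, the nonzero columns of $XH$ are independent, with covariances that are known multiples of $I+\eta J$. For one column, the null second moment of the likelihood ratio is $\det(I-\eta^2J^2)^{-1/2}=(1-\eta^2)^{-k}$. For $(W,XH)$ it is therefore at most $e^{2\eta^2kd}$. By Cauchy--Schwarz, in the true model,
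\[
\Pr[\tr(PJ)>k/2]\le e^{\eta^2kd-k^2/96}\le e^{-k^2/200}
\]
when $d\le ck/\epsilon^2$. There are $(2d)^p$ hashing matrices, and $p\log(2d)\le k^2/400$ when $\epsilon\ge C\sqrt{\log k/k}$. By a union bound, some outcome in $\mathcal G$ defeats all of them.

\paragraph{Part (b).} We first construct one subspace that tolerates no collision.

\begin{lem}\label{lem:rigid}
For $m\ge k\ge10$ there is a $k$-dimensional subspace of $\R^m$ on which every hashing matrix with a collision has distortion more than $\frac{k}{72m}\,m^{-400m/k^2}$.
\end{lem}
\begin{proof}
Take the row space of a $k\times m$ standard Gaussian matrix $Z$. Fix $H$ with $m-\ell$ nonempty buckets, where $\ell\ge1$, and put $\Delta=HH^\top-I$. Let $a=\lfloor k/2\rfloor$ and $b=\min\{\ell,\lfloor k/4\rfloor\}$. Let $Z_1$ and $Z_2$ be disjoint blocks of $a$ rows of $Z$.

The kernel of $H^\top$ has dimension $\ell$. Let $F$ consist of $b$ orthonormal columns in this kernel. Then $\Delta F=-F$, so $\Delta^2\succeq FF^\top$. The matrix $\Gamma=Z_1F$ is an $a\times b$ standard Gaussian matrix. Let $V$ be an orthonormal basis of its range, and put $Y=V^\top Z_1\Delta Z_2^\top\in\R^{b\times a}$.

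Given $Z_1$, the columns of $Y$ are independent Gaussians with covariance at least $V^\top\Gamma\Gamma^\top V$, whose determinant is $\det(\Gamma^\top\Gamma)$. If $\|Z\Delta Z^\top\|_2\le t$, then $\|Y\|_F^2\le bt^2$. Multiplying the maximum density of $Y$ by the volume of this ball gives
\[
\Pr\big[\|Z\Delta Z^\top\|_2\le t\mid Z_1\big]\le(et^2/a)^{ab/2}\det(\Gamma^\top\Gamma)^{-a/2}.
\]
A probability is at most the fourth root of any upper bound on it. Also, $\det(\Gamma^\top\Gamma)$ is a product of $b$ independent $\chi^2_\nu$ variables, each with $\nu\ge a/2+1$. For such $\nu$, the gamma function formula for moments gives $\E(\chi_\nu^2)^{-a/8}\le(4/a)^{a/8}$. Hence
\[
\Pr\big[\|Z\Delta Z^\top\|_2\le t\big]\le(4et^2/a^2)^{ab/8}\le(8t/k)^{ab/4}.
\]
Since $b\ge\ell\lfloor k/4\rfloor/m$, we have $ab/4\ge\ell k^2/(100m)$. For $t=(k/8)\,m^{-400m/k^2}$, the probability is therefore at most $m^{-4\ell}$.

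Each $\Delta$ with a given $\ell$ arises from $\ell$ merges, so there are at most $(2m^2)^\ell$ of them. As $\sum_{\ell\ge1}(2/m^2)^\ell+2e^{-m/2}<1$, some $Z$ of full rank has $\|Z\|_2^2\le9m$ and $\|Z\Delta Z^\top\|_2>t$ for every such $\Delta$. The distortion is at least $\|Z\Delta Z^\top\|_2/\|Z\|_2^2$, which proves the lemma.
\end{proof}

Let $m=2\lfloor k/(400\epsilon)\rfloor$. Our assumptions give $k\le m\le k^2/(800\log k)$, so the bound in Lemma~\ref{lem:rigid} is at least $k/(72em)>\epsilon$.

Let $q$ be the largest integer with $\binom q2\le N$. Then $q\ge2$ and $q\ge\sqrt N$. Divide $p=qm/2$ features into $q$ groups of size $m/2$, and place a copy of the subspace on the union of each pair of groups. A hashing matrix with fewer than $p$ buckets has two colliding features. Both lie in one of these unions, and the distortion on that copy exceeds $\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

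(a) For the upper bound, apply Theorem~\ref{thm:main} with accuracy $\epsilon/2$ to orthonormal bases of the subspaces. Theorem~\ref{thm:lower}(b) gives the second term of the lower bound. For the first term, apply Theorem~\ref{thm:lower}(a) to PCA of the hashed data, with rank $\lfloor k/2\rfloor$ and accuracy $3\epsilon$. The resulting $X$ has a row space of dimension at most $k$. Distortion $\epsilon$ on that space would imply~\eqref{eq:pcp}, and hence a cost of at most $(1+3\epsilon)\tau(X)$.

For~\eqref{eq:pcp} itself, Theorem~\ref{thm:pca}(a) gives the upper bound, and Theorem~\ref{thm:lower}(a) with accuracy $3\epsilon$ gives the first term. If $X$ has $k+1$ rows, then $I-P$ has rank one, and~\eqref{eq:pcp} says exactly that the distortion on the row space is at most $\epsilon$. So Theorem~\ref{thm:lower}(b) in dimension $k+1$ gives the second term.

(b) Let the rows of $Z$ be an orthonormal basis of the subspace, and let $d=\lceil2k^2\log_2(32k^3/\epsilon)\rceil$. Start from $H=I$. Suppose that $m>d$ buckets remain and that $\|A-I\|_2\le1$. Form $\lfloor m/2\rfloor$ disjoint pairs of buckets. For pair $i$, with vectors $y$ and $y'$, put $\Delta_i=yy'^\top+y'y^\top$.

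Since $\pm\Delta_i\preceq yy^\top+y'y'^\top$, every subset sum of the $\Delta_i$ has norm at most $2$, and so has entries in $[-2,2]$. Put $L=2^{\lfloor m/2\rfloor/k^2}$, and cut $[-2,2]$ into $q$ equal intervals, where $L/2\le q<L$. There are more than $q^{k^2}$ subsets. Hence two different subsets $T,T'$ have sums that agree to within $4/q$ in each entry.

Merge the pairs in $T\setminus T'$ with sign $+1$ and those in $T'\setminus T$ with sign $-1$. This removes at least one bucket, and it changes $A$ by at most $4k/q\le8k\,2^{-(m-1)/(2k^2)}$ in norm. Repeat until at most $d$ buckets remain. Each $m$ occurs at most once, so the total change is at most
\[
\sum_{m>d}8k\,2^{-(m-1)/(2k^2)}\le32k^3\,2^{-d/(2k^2)}\le\epsilon .
\]
This also maintains $\|A-I\|_2\le1$, and it proves the upper bound.

For the lower bound, let $\Lambda=\log(1/\epsilon)\ge2\log k$ and $m=\lfloor ck^2\Lambda/\log(k\Lambda)\rfloor$. Note that $\log(k\Lambda)\le0.9\Lambda$ and $\log m\le2\log(k\Lambda)$. For small $c$ and large $k$, we therefore have $m\ge k$ and
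\[
\log\frac{72m}{k}+\frac{400\,m\log m}{k^2}\le\log(k\Lambda)+800c\Lambda\le\Lambda .
\]
Lemma~\ref{lem:rigid} gives a subspace of $\R^m$ on which every collision causes distortion more than $\epsilon$. Hence $D(k,1,\epsilon)\ge m$. \qed

\end{document}
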